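# Third-order optimality in polynomial time: evaluation complexity and the approximation of tensor norms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Approximate third-order critical points of smooth unconstrained problems, in the Taylor-model sense of Cartis, Gould and Toint, can be found with $O(\epsilon^{-4})$ evaluations in any dimension $n$, provided subproblems are solved globally. The price of requiring time polynomial in $n$ and $1/\epsilon$ is characterized here. For functions with Lipschitz derivatives of orders one to three, a randomized polynomial-time method can achieve $O(K(n)^{16/3}\epsilon^{-4})$ evaluations if and only if trilinear forms can be maximized over unit vectors, within a factor $O(K(n))$, in randomized polynomial time. Here $K$ is any efficiently computable, polynomially bounded function. With Lipschitz derivatives up to order $p\ge3$, the same equivalence holds for the bound $O((K(n)^4\epsilon^{-3})^{(p+1)/p})$. For $p=3$, it follows that $O(n^{8/3}\epsilon^{-4})$ evaluations suffice in polynomial time. Under the planted clique hypothesis, the exponent of $n$ cannot be reduced below $4/3$, even for a fixed small $\epsilon$.

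## 1 Introduction

Evaluation complexity counts the calls that an optimization method makes to the objective function and its derivatives, and ignores the computation between calls. For first- and second-order critical points of unconstrained problems little is lost by this, because the subproblems are tractable. Higher orders are different. Cartis, Gould and Toint [10] measure criticality of order $q$ by the largest decrease of a Taylor model in a ball. They show that a trust-region method reaches accuracy $\epsilon$ in $O(\epsilon^{-(q+1)})$ evaluations, and that this is essentially sharp for their method. For $q\ge3$, the bound was improved in [12] to $O(\epsilon^{-q(p+1)/p})$ when derivatives up to order $p\ge q$ are available; a weaker measure is treated in [11]. These bounds do not depend on the dimension $n$. However, the methods minimize nonconvex polynomials globally, and [10] describes its algorithm as theoretical for that reason.

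Order three is the natural place to ask whether this expense is necessary. Anandkumar and Ge [3] proved that finding fourth-order local minimizers is NP-hard, but gave a polynomial-time method for order three. Their guarantee is stated for a different measure, whose definition contains a factor of order $n^{3/2}$, and they left the best dependence on $n$ open. An adaptive variant is given in [21]. Ahmadi and Zhang [2] showed that local minimizers of cubic polynomials can be found by semidefinite programming.

Two kinds of lower bound are relevant. Those of Carmon, Duchi, Hinder and Sidford [9] count evaluations but allow unlimited computation, and no bound of this kind can exceed the dimension-free estimates above. Hardness results such as [1, 3] concern running time and do not count evaluations. Neither kind says how many evaluations a method needs once its running time is restricted.

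We answer this question for the third-order measure of [10] in the unconstrained case. Let $K(n)$ be a factor within which a trilinear form on $\mathbb R^n$ can be maximized over unit vectors in randomized polynomial time. Our first contribution is a polynomial-time method that uses

$$O\Big(\big(K(n)^4\epsilon^{-3}\big)^{(p+1)/p}\Big) \tag{1.1}$$

evaluations. Our second is the converse: every polynomial-time method satisfying (1.1), even for one fixed and sufficiently small $\epsilon$, yields an $O(K(n))$-approximation for trilinear forms. This equivalence uses no hardness assumption. Combined with known results on tensor norms, it gives the following picture for $p=3$.

| Computation allowed | Evaluations | Source |
|---|---|---|
| unlimited | $O(\epsilon^{-4})$ suffice | [10] |
| polynomial time | $O(n^{8/3}\epsilon^{-4})$ suffice | Corollary 5.2 |
| polynomial time, under the planted clique hypothesis | $O(n^{c}\epsilon^{-4})$ do not suffice if $c<4/3$ | Corollary 5.3 |

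The phenomenon is analogous to the gaps between statistical and computational sample complexity studied in [6], with evaluations in the place of samples.

Section 2 fixes the notation and the model of computation. Section 3 presents the algorithm and its analysis. Section 4 constructs the examples that prove the converse, and Section 5 draws the consequences. Section 6 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Basic notations

The integer $p\ge3$ is fixed. Unless stated otherwise, a *constant* is a positive number that depends only on $p$. Vector norms are Euclidean. For a tensor $A$ of order $j$,

$$\|A\|=\max_{\|d_1\|=\dots=\|d_j\|=1}A[d_1,\dots,d_j],$$

and $A[d]^j=A[d,\dots,d]$. If $A$ is symmetric, then $\|A\|=\max_{\|d\|=1}|A[d]^j|$ by a theorem of Banach [4]. Norms of derivatives can therefore be bounded by differentiating along lines.

Following [10], we write

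$$T_{f,j}(x,d)=\sum_{i=0}^j\frac1{i!}\nabla^if(x)[d]^i,\qquad \phi_{f,j}^\Delta(x)=f(x)-\min_{\|d\|\le\Delta}T_{f,j}(x,d).$$

We call $x$ an *$\epsilon$-approximate third-order critical point* if, for some $\Delta\in(0,1]$,

$$\phi_{f,j}^\Delta(x)\le\epsilon\Delta^j\qquad(j=1,2,3). \tag{2.1}$$

The following estimate will be used twice.

**Lemma 2.1** Suppose that $f$ is three times continuously differentiable and that, for some $\Gamma,\lambda>0$,

$$\|\nabla f(x)\|\ge\Gamma,\qquad \|\nabla^2f(x)\|\le\Gamma/\lambda,\qquad\|\nabla^3f(x)\|\le\Gamma/\lambda^2 .$$

Then $\phi_{f,3}^\Delta(x)\ge\frac13\Gamma\min(\Delta,\lambda)$.

**Proof.** A step of length $t=\min(\Delta,\lambda)$ along $-\nabla f(x)$ decreases the model by at least $\Gamma t(1-\frac12-\frac16)$. $\square$

### 2.2 Approximating tensor norms

For a tensor $A$ of order three, not necessarily symmetric, and nonzero vectors $u,v,w$, let

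$$\operatorname{val}_A(u,v,w)=\frac{|A[u,v,w]|}{\|u\|\,\|v\|\,\|w\|}.$$

A *$K$-approximation* is a randomized algorithm that, given $A\in\mathbb Q^{n\times n\times n}$, runs in time polynomial in the size of $A$ and returns nonzero rational vectors which, with probability at least $2/3$, satisfy

$$\operatorname{val}_A(u,v,w)\ge\|A\|/K(n). \tag{2.2}$$

Squares of values are rational and can be compared exactly. Repeating the algorithm and keeping the best triple therefore makes the failure probability exponentially small.

We call a function of $n$ *moderate* if its values are positive integers, it is bounded by a polynomial in $n$, and it is computable in time polynomial in $n$.

### 2.3 Polynomial methods

We minimize $f$ over $\mathbb R^n$, starting from the origin, under the following assumptions.

**AS.1** The function $f$ is $p$ times continuously differentiable on $\mathbb R^n$.

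**AS.2** For $j=1,\dots,p$, the tensor $\nabla^jf$ is Lipschitz continuous with constant 1.

**AS.3** We have $f(0)=0$ and $f\ge-1$.

Other known bounds are accommodated by rescaling $f$ and $\epsilon$. Throughout, $1/\epsilon$ is a positive integer.

In one *evaluation*, a rational point $x$ and an integer $b$, written in unary, are sent to an oracle. The reply consists of symmetric tensors whose entries lie in $2^{-b}\mathbb Z$ and are within $2^{-b}$ of those of $f(x),\nabla f(x),\dots,\nabla^pf(x)$.

A *polynomial method* is a randomized oracle Turing machine with input $(n,\epsilon)$ and the following property. For every $f$ satisfying AS.1–AS.3 and every such oracle, it runs in time polynomial in $n$ and $1/\epsilon$, and returns an $\epsilon$-approximate third-order critical point with probability at least $2/3$. Its evaluations are counted in the worst case over functions, oracles and runs. No other structure is imposed. In particular, the method need not produce the radius $\Delta$ or verify (2.1).

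## 3 A polynomial-time minimization algorithm

Suppose that a $K$-approximation is available, with $K=K(n)$ moderate, and set

$$\Delta=\frac{\epsilon}{2^{32}K^2},\qquad \nu=\frac{\epsilon}{2^{18}K},\qquad\gamma=\frac{\epsilon\Delta^2}{8}=\frac{\epsilon^3}{2^{67}K^4}. \tag{3.1}$$

Then $\nu^2=\epsilon\Delta/16$ and $\gamma\le\nu^3/512$. Let $r$ be the largest integer power of two such that $r^p\le\gamma/8$.

The algorithm combines two devices. It compares the third derivative with the Hessian at a range of scales, which is an ellipsoidal version of the "competitive subspace" of [3]. It also reuses one evaluation for many steps, in the spirit of the lazy updates of [13].

Its linear algebra is symmetric Gaussian elimination, which takes polynomial time in exact rational arithmetic [15]. For a symmetric matrix $W$, elimination either finds $s\ne0$ with $W[s]^2\le0$, or gives $W=LDL^T$ with $D$ diagonal and positive. In the second case, scaling the columns of $L^{-T}$ by powers of two gives a rational matrix $S$ such that

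$$\tfrac14I\preceq S^TWS\preceq I. \tag{3.2}$$

---

**Algorithm 3.1: Third-order descent using approximate tensor norms**

**Step 0: Initialization.** Set $k=0$ and $x_0=\hat x=0$, and evaluate at $\hat x$. All evaluations use the least integer $b$ with $3n^p2^{-b}\le\gamma/8$.

**Step 1: Derivative estimates.** If $\|x_k-\hat x\|>r$, set $\hat x=x_k$ and evaluate at $\hat x$. Form the Taylor polynomial of degree $p$ from the reply at $\hat x$. Let $g$, $H$ and $U$ be its first three derivatives at $x_k$.

**Step 2: First-order step.** If $\|g\|>\gamma$, set $s=-g$ and go to Step 6.

**Step 3: Second-order step.** If $H+4\nu^2I$ is not positive definite, compute $s$ such that
$$\nu/2\le\|s\|\le\nu,\qquad H[s]^2\le-4\nu^2\|s\|^2,\qquad U[s]^3\le0,$$
and go to Step 6.

**Step 4: Third-order step.** For each $t\in\{\nu,2\nu,4\nu,\dots\}$ with $t\le2$:

1. Compute $S$ satisfying (3.2) for $W=W_t=H+5t^2I$.
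2. Apply the $K$-approximation to $A=U[S\,\cdot,S\,\cdot,S\,\cdot]$. Rescale the resulting $u,v,w$ to have norms in $[\frac12,1]$.
3. Let $e$ minimize $A[e]^3$ among the eight vectors $\pm u\pm v\pm w$, and set $s=t^2Se/3$.
4. If $U[s]^3\le-6t^4$, go to Step 6.

**Step 5: Termination.** Return $x_k$.

**Step 6: New iterate.** Obtain $x_{k+1}$ by rounding $x_k+s$ to a fixed dyadic grid, with error at most $\gamma^2/16$ in norm. Increase $k$ by one and go to Step 1.

---

### 3.1 Evaluation complexity for Algorithm 3.1

We first bound the errors caused by reusing an evaluation.

**Lemma 3.1** Suppose that AS.1 and AS.2 hold. Then, at every iteration,

$$\|g-\nabla f(x_k)\|\le\frac\gamma4,\qquad\|H-\nabla^2f(x_k)\|\le\frac{\nu^2}8,\qquad\|U-\nabla^3f(x_k)\|\le\frac\nu8 . \tag{3.3}$$

**Proof.** With an exact reply, Taylor's theorem bounds the error in the $j$-th derivative by $r^{p+1-j}$. Since $p\ge3$ and $r\le1$,

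$$r^p\le\gamma/8,\qquad r^{p-1}\le(\gamma/8)^{2/3}\le\nu^2/256,\qquad r^{p-2}\le(\gamma/8)^{1/3}\le\nu/16 .$$

The finite precision of the reply adds at most $3n^p2^{-b}\le\gamma/8$ to each error. $\square$

Every step gives a decrease that is at least proportional to its length.

**Lemma 3.2** Suppose that AS.1–AS.3 hold. Whether or not the calls to the $K$-approximation succeed, every iteration that reaches Step 6 satisfies

$$f(x_k)-f(x_{k+1})\ge\frac\gamma{16}\max\big(\gamma,\|x_{k+1}-x_k\|\big). \tag{3.4}$$

**Proof.** We first show that

$$f(x_k)-f(x_k+s)\ge\frac\gamma4\max(\gamma,\|s\|). \tag{3.5}$$

For a first-order step, AS.2 and (3.3) give

$$f(x_k+s)-f(x_k)\le-\|g\|^2+\tfrac\gamma4\|g\|+\tfrac12\|g\|^2\le-\tfrac14\|g\|^2,$$

which implies (3.5).

In the other cases $\|\nabla f(x_k)\|\le2\gamma\le\nu^3/256$. If $t\ge\nu$ and $\|s\|\le t$, Taylor's theorem and (3.3) then give

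$$
\begin{aligned}
f(x_k+s)-f(x_k)&\le\tfrac12H[s]^2+\tfrac16U[s]^3+\left(\tfrac1{256}+\tfrac1{16}+\tfrac1{48}+\tfrac1{24}\right)t^4\\
&\le\tfrac12H[s]^2+\tfrac16U[s]^3+\tfrac14t^4 .
\end{aligned}
$$

For a second-order step we take $t=\nu$, so that $H[s]^2\le-t^4$ and $U[s]^3\le0$. For a third-order step, $\|e\|\le3$ and (3.2) give $W_t[s]^2\le t^4$. Since $W_t\succ t^2I$, we obtain $\|s\|\le t$ and $H[s]^2\le t^4$, while $U[s]^3\le-6t^4$. In both cases $f$ decreases by at least $t^4/4$. This implies (3.5), because $t^3\ge\gamma$ and $t\ge\max(\gamma,\|s\|)$.

By induction, $f(x_k+s)\le0$. AS.2 and AS.3 then give $\|\nabla f(x_k+s)\|^2\le2$, so rounding increases $f$ by at most $\gamma^2/8$. The remaining decrease is at least $\frac\gamma8\max(\gamma,\|s\|)$. Finally $\|x_{k+1}-x_k\|\le2\max(\gamma,\|s\|)$, and (3.4) follows. $\square$

Although the algorithm never computes $\phi_{f,3}^\Delta$, its output satisfies the exact condition (2.1).

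**Lemma 3.3** Suppose that AS.1 and AS.2 hold, that the algorithm terminates at iteration $k$, and that all calls made at this iteration achieve (2.2). Then $\phi_{f,j}^\Delta(x_k)\le\epsilon\Delta^3$ for $j=1,2,3$.

**Proof.** Fix a value of $t$ in Step 4. The tensor $A$ is symmetric, and so

$$\sum_{\varsigma\in\{\pm1\}^3}\varsigma_1\varsigma_2\varsigma_3\,A[\varsigma_1u+\varsigma_2v+\varsigma_3w]^3=48A[u,v,w].$$

The set of eight candidates is closed under negation. Hence

$$A[e]^3\le-6|A[u,v,w]|\le-\frac{6\|A\|}{8K},\qquad U[s]^3\le-\frac{t^6\|A\|}{36K}.$$

The step was rejected, so $\|A\|\le216K/t^2$. By (3.2), $\|S^{-1}d\|^2\le4W_t[d]^2$, and therefore

$$|U[d]^3|\le\frac{1728K}{t^2}\big(W_t[d]^2\big)^{3/2}\qquad\text{for all }d. \tag{3.6}$$

Now let $0<\|d\|\le\Delta$ and $\omega=W_\nu[d]^2$. We have $\nu^2\le\omega/\|d\|^2\le4$. Some $t$ in Step 4 therefore satisfies $t^2\le\omega/\|d\|^2<4t^2$. For this $t$ we have $W_t[d]^2\le6\omega$, and (3.6) gives

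$$\tfrac16|U[d]^3|\le6912\sqrt6\,K\sqrt\omega\,\|d\|^2\le2^{15}K\sqrt\omega\,\|d\|^2\le\tfrac12\omega+2^{29}K^2\|d\|^4 .$$

Since $\frac12H[d]^2=\frac12\omega-\frac52\nu^2\|d\|^2$, it follows from (3.3) and (3.1) that

$$
\begin{aligned}
f(x_k)-T_{f,3}(x_k,d)&\le2\gamma\Delta+\tfrac52\nu^2\Delta^2+2^{29}K^2\Delta^4+\tfrac1{16}\nu^2\Delta^2+\tfrac1{48}\nu\Delta^3\\
&\le\left(\tfrac14+\tfrac5{32}+\tfrac18+\tfrac1{256}+\tfrac1{48}\right)\epsilon\Delta^3\le\epsilon\Delta^3 .
\end{aligned}
$$

Because $\omega\ge0$, the same estimate holds for $j=1,2$ with some terms omitted. $\square$

**Theorem 3.4** Suppose that $K$ is moderate and that a $K$-approximation exists. Then Algorithm 3.1 gives a polynomial method that uses at most

$$65\left(2^{67}K(n)^4\epsilon^{-3}\right)^{(p+1)/p}$$

evaluations. The method is deterministic if the approximation is.

**Proof.** By (3.4) and AS.3, at most $16/\gamma^2$ steps are taken, and their total length is at most $16/\gamma$. Consecutive evaluation points are iterates more than $r$ apart, and $r\ge\frac14\gamma^{1/p}$. The number of evaluations is thus at most

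$$1+\frac{16}{\gamma r}\le65\gamma^{-(p+1)/p}.$$

The iterates have norm at most $16/\gamma$, and a grid of mesh $\Theta(\gamma^2/n)$ suffices. The derivatives of orders 1 to $p$ at the iterates have norm at most 2. Each iteration therefore works with rationals of polynomial size and takes polynomial time.

There are polynomially many calls to the approximation. After amplification, they all succeed with probability at least $2/3$. In that event Lemma 3.3 and $\Delta\le1$ give (2.1). $\square$

## 4 Sharpness

We now prove the converse of Theorem 3.4. Our example is the sum of two functions of separate variables, which interact only through the common radius $\Delta$ in (2.1). For the first function, satisfying (2.1) with a large radius requires a good approximation of a given tensor norm. For the second, satisfying it with a small radius requires many evaluations.

Both constructions use the cutoff function

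$$\theta(t)=\frac{\int_t^1\xi^{p+1}(1-\xi)^{p+1}\,d\xi}{\int_0^1\xi^{p+1}(1-\xi)^{p+1}\,d\xi}\qquad(0\le t\le1),$$

extended by 1 for $t\le0$ and by 0 for $t\ge1$. It is of class $C^{p+1}$, is piecewise polynomial with rational coefficients, and satisfies $\theta'<0$ on $(0,1)$.

### 4.1 Critical points that reveal a tensor norm

Let $B$ be a tensor of order three and let $a=\|B\|$. For $y=(u,v,w)$ put $C(y)=B[u,v,w]$. Define $\Omega$ by $\Omega(0)=\Omega'(0)=0$ and $\Omega''(t)=\frac12\theta(t-1)$, and let

$$h(y)=\theta(\|y\|^2-1)\,C(y)+\Omega(\|y\|^2). \tag{4.1}$$

In the unit ball, $h(y)=C(y)+\frac14\|y\|^4$.

**Lemma 4.1** There are constants $a_0$ and $\kappa_h\ge1$ such that the following hold whenever $0<a\le a_0$.

(i) We have $h(0)=0$, $h\ge-\frac12$, and $\|\nabla^jh\|\le\kappa_h$ for $j=2,\dots,p+1$.

(ii) If $\Delta\in(0,1]$ and $\phi_{h,3}^\Delta(y)\le2^{-22}a\Delta^3$, then $u,v,w$ are nonzero and

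$$\operatorname{val}_B(u,v,w)\ge\frac{\sqrt{a\Delta}}{30}. \tag{4.2}$$

**Proof.** The first term of (4.1) vanishes for $\|y\|^2\ge2$. Differentiating along lines shows that its derivatives of orders 0 to $p+1$ are bounded by a constant times $a$. We choose $a_0$ so that these bounds are at most $\frac12$. The second term is nonnegative, and is an affine function of $\|y\|^2$ for $\|y\|^2\ge2$. Its derivatives of orders 2 to $p+1$ are therefore bounded by a constant. This proves (i). We reduce $a_0$ if necessary so that $a_0\le1/\kappa_h$.

For (ii), write $\delta=2^{-22}a$ and $\rho=\|y\|$. If $\rho\ge1$, the gradient of the second term has norm at least 1, so $\|\nabla h(y)\|\ge\frac12$. Lemma 2.1 with $\Gamma=\frac12$ and $\lambda=1/(2\kappa_h)$ then gives

$$\phi_{h,3}^\Delta(y)\ge\frac{\Delta}{12\kappa_h}>\delta\Delta^3,$$

which is excluded. Hence $\rho<1$, and the hypothesis reads

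$$\nabla h(y)^Td+\tfrac12H[d]^2+P(d)\ge-\delta\Delta^3\qquad(\|d\|\le\Delta), \tag{4.3}$$

where

$$H=\nabla^2C(y)+\rho^2I+2yy^T,\qquad P(d)=C(d)+\|d\|^2\,y^Td .$$

We first bound $H$. Adding (4.3) for $d$ and $-d$ gives $H\succeq-2\delta\Delta I$, and hence

$$\nabla^2C(y)\succeq-(2\delta\Delta+3\rho^2)I .$$

For $d=(d_1,d_2,d_3)$,

$$\nabla^2C(y)[d]^2=2\big(B[d_1,d_2,w]+B[d_1,v,d_3]+B[u,d_2,d_3]\big).$$

The values of this form at $d$ and at the three vectors obtained by negating one block of $d$ sum to zero. Thus $\nabla^2C(y)\preceq3(2\delta\Delta+3\rho^2)I$, and

$$\|H\|\le6\delta\Delta+12\rho^2. \tag{4.4}$$

We next bound the cubic terms. Let $V(d)=\nabla h(y)^Td+P(d)$. This function is odd, so (4.3) gives $|V(d)|\le\delta\Delta^3+\frac12\|H\|\|d\|^2$ for $\|d\|\le\Delta$. Moreover $V(d)-2V(d/2)=\frac34P(d)$. Taking $\|d\|=\Delta$, rescaling and using (4.4), we find that on the unit sphere

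$$|P|\le4\delta+\frac{\|H\|}{\Delta}\le M\stackrel{\rm def}{=}10\delta+\frac{12\rho^2}{\Delta}.$$

Averaging over signs separates the two parts of $P$:

$$C(d)=\frac18\sum_{\varsigma\in\{\pm1\}^3}\varsigma_1\varsigma_2\varsigma_3\,P(\varsigma_1d_1,\varsigma_2d_2,\varsigma_3d_3).$$

Thus $|C(d)|\le M$ and $|y^Td|\le2M$ for all unit vectors $d$. The maximum of $C$ on the unit sphere is $3^{-3/2}a$. It follows that $a\le6M$ and $\rho\le2M$. Since $10\delta\le a/12\le M/2$, we have $M\le24\rho^2/\Delta$. Consequently $\rho>0$ and

$$\rho^2\ge\frac{a\Delta}{144},\qquad\rho\ge\frac\Delta{48}. \tag{4.5}$$

Finally, take $d=-ty$ with $t=\Delta/(96\rho)\le\frac12$. The left-hand side of (4.3) equals

$$-\big(1-(1-t)^3\big)C(y)-\rho^4\big(t-\tfrac32t^2+t^3\big).$$

If $C(y)\ge-\rho^4/12$, then by (4.5) this is at most

$$\frac{t\rho^4}4-\frac{t\rho^4}2=-\frac{\rho^3\Delta}{384}\le-\frac{a\Delta^3}{384\cdot144\cdot48}<-\delta\Delta^3,$$

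contradicting (4.3). Hence $|C(y)|>\rho^4/12$, and in particular $u,v,w$ are nonzero. Since $\|u\|\|v\|\|w\|\le3^{-3/2}\rho^3$, we obtain $\operatorname{val}_B(u,v,w)\ge5\rho/12$. Now (4.2) follows from (4.5). $\square$

### 4.2 A long descent in few variables

The second ingredient is a function for which a small gradient is hard to find. The randomized example of [9] needs about $N^2\log N$ variables to resist $N$ evaluations. That is too many here, since our evaluation budget may exceed $n$. We keep the zero-chain argument of [9], in which each evaluation uncovers at most one new random vector, but reuse the variables in the manner of a binary counter. The general idea of hiding a long path in few dimensions is familiar from fixed-point lower bounds [17, 18].

**Lemma 4.2** There are constants $c_0\le1\le\kappa_F$ with the following property. For every integer $\ell\ge1$, there is a random $C^{p+1}$ function $F$ of at most $128(\ell+1)^2$ variables such that:

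(i) $F(0)$ is not random, $F\ge F(0)-6\cdot2^\ell$, and $\|\nabla^jF\|\le\kappa_F$ for $j=2,\dots,p+1$.

(ii) Any randomized procedure that queries $F,\nabla F,\dots,\nabla^pF$ exactly, at no more than $2^\ell$ points, returns a point $z$ with $\|\nabla F(z)\|<c_0$ with probability at most $1/6$.

(iii) $F$ can be sampled in time polynomial in $2^\ell$. Its derivatives of orders 0 to $p$ at a rational point can be computed exactly, in time polynomial in $2^\ell$ and the size of the point.

**Proof.** *Construction.* Let $m=16\lceil\sqrt{\ell+1}\,\rceil^2$ and $R_i=(3/2)^i$. The variable $z$ consists of $2(\ell+1)$ blocks in $\mathbb R^m$: a left block and a right block for each height $i=0,\dots,\ell$.

Consider the complete binary tree whose leaves have height 0 and whose root has height $\ell$. A node $\tau$ of height $i$ uses the left or right block of that height, according to whether it is a left or right child. The root counts as a left child. We denote this block by $z_\tau$ and write $\bar z_\tau=z_\tau/R_i$.

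Each node receives an independent *key* $c_\tau$, uniform on $\{\pm m^{-1/2}\}^m$. Keys are rational unit vectors. Put

$$t_\tau=\|\bar z_\tau-c_\tau\|^2,\qquad\chi_\tau=\theta(8t_\tau-2),\qquad\pi_\tau=\theta(2t_\tau),\qquad\psi_\tau=\theta(t_\tau/10).$$

Thus $\chi_\tau=1$ for $t_\tau\le\frac14$, $\chi_\tau=0$ for $t_\tau\ge\frac38$, and $\pi_\tau=0$ for $t_\tau\ge\frac12$.

Let $D_0=1$ and $D_i=2D_{i-1}+R_i+R_{i-1}$, so that $D_i\le6\cdot2^i$. For a leaf, define $G_\tau=-\psi_\tau$. For a node of height $i\ge1$ with left child $\alpha$ and right child $\beta$, define

$$G_\tau=(1-\chi_\alpha)G_\alpha+\chi_\alpha\big(G_\beta-D_{i-1}-R_i\chi_\beta\psi_\tau\big)-R_{i-1}\pi_\alpha . \tag{4.6}$$

By induction, $-D_i\le G_\tau\le0$, and $G_\tau$ depends only on $z_\tau$ and on blocks of height less than $i$. Finally, let $\eta(t)=\int_0^t(1-\theta(\xi-1))\,d\xi$ and

$$Q(z)=\sum_{i=0}^\ell\ \sum_{\text{blocks }z'\text{ of height }i}R_i\,\eta\big(\|z'/R_i\|^2\big),\qquad F=Q+G_{\rm root}.$$

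The functions $\theta$ and $\eta$ are piecewise polynomial with rational coefficients and breakpoints. Applying Leibniz's rule to (4.6) at each node therefore gives (iii).

*Bounds on values and derivatives.* At the origin every $t_\tau$ equals 1, so $F(0)=-\theta(1/10)$. Since $Q\ge0$, we have $F\ge-D_\ell\ge F(0)-6\cdot2^\ell$.

At height $i$, the $j$-th derivatives of $\chi_\tau$, $\pi_\tau$ and $\psi_\tau$ have norm $O(R_i^{-j})$ for $j\le p+1$. Here and below, the implied factors depend only on $p$. Let $\mu_{i,j}$ be the supremum of $\|\nabla^jG_\tau\|$ over points, keys and nodes of height $i$. Then $\mu_{0,j}=O(1)$.

When (4.6) is differentiated $j$ times, the tensors $\nabla^jG_\alpha$ and $\nabla^jG_\beta$ appear in a convex combination. Hence

$$\mu_{i,j}\le\mu_{i-1,j}+O\Big(2^iR_i^{-j}+\sum_{k=1}^{j-1}R_i^{-k}\mu_{i-1,j-k}\Big).$$

For $j=1$ this gives $\mu_{i,1}=O((4/3)^i)$. For $j\ge2$, induction on $j$ shows that the increment is $O((8/9)^i)$, so $\mu_{i,j}=O(1)$. Since $\eta$ is affine on $[2,\infty)$, we also have $\|\nabla^jQ\|=O(\sum_iR_i^{1-j})=O(1)$ for $j\ge2$. This proves (i).

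*Location of small gradients.* Let $\partial_\tau$ denote the directional derivative, in the block $z_\tau$, along the vector $\bar z_\tau-c_\tau$. Then

$$|\partial_\tau F|\le\|\nabla F\|\sqrt{t_\tau},\qquad\partial_\tau t_\tau=2t_\tau/R_i .$$

In particular $\partial_\tau\chi_\tau$, $\partial_\tau\pi_\tau$ and $\partial_\tau\psi_\tau$ are nonpositive. The function $G_\tau$ depends on $z_\tau$ only through $\psi_\tau$, whose coefficient is nonpositive, so $\partial_\tau G_\tau\ge0$. Moreover

$$\partial_\tau Q=\eta'(\|\bar z_\tau\|^2)\big(t_\tau+\|\bar z_\tau\|^2-1\big)\ge0,$$

because $\eta'$ vanishes on $[0,1]$. If $t_\tau\ge9$, then $\|\bar z_\tau\|\ge2$ and $\partial_\tau Q\ge t_\tau$. We also have

$$-R_i\partial_\tau\pi_\tau=4t_\tau|\theta'(2t_\tau)|,\qquad-R_i\partial_\tau\psi_\tau=\tfrac15t_\tau|\theta'(t_\tau/10)| .$$

As $\theta'<0$ on $(0,1)$, there is a constant $c_0\le1$ such that

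$$-R_i\partial_\tau\pi_\tau\ge c_0\sqrt{t_\tau}\qquad\text{if }\tfrac14\le t_\tau\le\tfrac38, \tag{4.7}$$

$$\partial_\tau(Q-R_i\psi_\tau)\ge c_0\sqrt{t_\tau}\qquad\text{if }t_\tau\ge\tfrac14. \tag{4.8}$$

Fix $z$ with $\|\nabla F(z)\|<c_0$. Call a node $\tau$ of height $i$ *active* if $F=Q+G_\tau+E$ near $z$, where $E$ does not depend on blocks of height less than $i$ and $\partial_\tau E(z)\ge0$. We prove by induction on $i$ that every active node has $t_\tau(z)<\frac14$.

For a leaf this follows from (4.8). Otherwise let $\alpha$ and $\beta$ be the children of $\tau$. None of $E$, $G_\beta$, $\chi_\beta$ and $\psi_\tau$ depends on $z_\alpha$. Therefore

$$\partial_\alpha F=\partial_\alpha Q+(1-\chi_\alpha)\partial_\alpha G_\alpha+(\partial_\alpha\chi_\alpha)\big(G_\beta-D_{i-1}-R_i\chi_\beta\psi_\tau-G_\alpha\big)-R_{i-1}\partial_\alpha\pi_\alpha .$$

All four terms are nonnegative; for the third, use $G_\beta\le0$ and $G_\alpha\ge-D_{i-1}$. By (4.7), $t_\alpha\notin[\frac14,\frac38]$.

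If $t_\alpha>\frac38$, then $F=Q+G_\alpha+(E-R_{i-1}\pi_\alpha)$ near $z$. This makes $\alpha$ active and contradicts the induction hypothesis. Hence $t_\alpha<\frac14$, and near $z$

$$F=Q+G_\beta+\big(E-D_{i-1}-R_i\chi_\beta\psi_\tau-R_{i-1}\pi_\alpha\big).$$

This makes $\beta$ active, so $t_\beta<\frac14$. Now $\chi_\alpha=\chi_\beta=1$, and so $\partial_\tau F\ge\partial_\tau(Q-R_i\psi_\tau)$. By (4.8), $t_\tau<\frac14$, which completes the induction.

The root is active, with $E=0$. We conclude that

$$\|\nabla F(z)\|<c_0\quad\text{implies}\quad t_{\rm root}(z)<\tfrac14. \tag{4.9}$$

*Discovery of the keys.* List the nodes as $\tau_1,\dots,\tau_J$ in post-order: left subtree, right subtree, then the node itself. Here $J=2^{\ell+1}-1\ge2^\ell+1$, and $\tau_J$ is the root.

For $j\ge2$, the function $\psi_{\tau_j}$ occurs in $F$ only with the factor $\chi_{\tau_{j-1}}$. To see this, note that the predecessor of an internal node is its right child. A leaf other than $\tau_1$ is the leftmost leaf of the subtree rooted at some right child $\beta$. Its predecessor is the sibling $\alpha$ of $\beta$, and $\chi_\alpha$ multiplies $G_\beta$ in (4.6).

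Let $F_k$ be obtained from $F$ by replacing $\chi_{\tau_j}$ and $\pi_{\tau_j}$ by zero for all $j\ge k$. By the preceding paragraph, $F_k$ depends only on the first $k$ keys. Say that $z$ *touches* $\tau$ if $t_\tau(z)\le\frac12$. Then $F=F_k$ near every point that touches no $\tau_j$ with $j\ge k$.

If $z$ touches $\tau$, then $\bar z_\tau\ne0$ and

$$2\bar z_\tau^Tc_\tau\ge\|\bar z_\tau\|^2+\tfrac12\ge\sqrt2\,\|\bar z_\tau\| .$$

By Hoeffding's inequality, this has probability at most $e^{-m/4}$ when $z$ is independent of $c_\tau$.

Fix the random choices of the procedure, and regard its output as one more query. Consider the auxiliary run in which the $k$-th query is answered using $F_k$, stopped after at most $2^\ell+1$ queries. In this run, the $k$-th query depends only on the first $k-1$ keys. The probability that, for some $k\le j$, the $k$-th query touches $\tau_j$ is therefore at most

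$$J^2e^{-m/4}\le(4e^{-4})^{\ell+1}<\tfrac16 .$$

Outside this event, induction on $k$ shows that the auxiliary and true runs coincide, and the output does not touch the root. Together with (4.9), this proves (ii). $\square$

### 4.3 From few evaluations to a good approximation

**Theorem 4.3** There are constants $\epsilon_0<1$ and $\kappa$ with the following property. Let $K(n)$ and $1/\epsilon(n)$ be moderate, with $\epsilon(n)\le\epsilon_0$. Suppose that, for all large $n$, some polynomial method uses at most

$$\big(K(n)^4\epsilon(n)^{-3}\big)^{(p+1)/p} \tag{4.10}$$

evaluations on input $(n,\epsilon(n))$. Then a $\kappa K$-approximation exists.

**Proof.** Fix an integer constant $\Lambda\ge\max(7,\kappa_h+\kappa_F)$, and let $\epsilon_0=a_0/(2^{23}\Lambda)$. Write $K=K(n)$ and $\epsilon=\epsilon(n)$.

Let $\sigma$ be the largest integer power of two with $\sigma^p\le\epsilon^3/K^4$, and define $\ell$ by $2^\ell=\sigma^{-(p+1)}$. Then $2^\ell$ is at least (4.10) and is polynomially bounded in $n$. Since $p\ge3$,

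$$\sigma^p\ge2^{-p}\frac{\epsilon^3}{K^4},\qquad\sigma\ge\frac{\epsilon}{2K^{4/3}}\ge\frac{\epsilon}{2K^2}. \tag{4.11}$$

Let $n_1=\lfloor n/4\rfloor$. For large $n$, we have $3n_1+128(\ell+1)^2\le n$.

We first treat a nonzero rational tensor $A$ of size $n_1\times n_1\times n_1$. Let $B=2^jA$, where the integer $j$ is such that

$$2^{22}\Lambda\epsilon\le a=\|B\|\le2^{23}\Lambda\epsilon . \tag{4.12}$$

Build $h$ from $B$ by (4.1), sample $F$ as in Lemma 4.2, and define

$$f(y,z)=\frac1\Lambda\Big[h(y)+\sigma^{p+1}\big(F(z/\sigma)-F(0)\big)\Big]. \tag{4.13}$$

We regard $f$ as a function on $\mathbb R^n$ that ignores any remaining coordinates. By Lemmas 4.1(i) and 4.2(i), it satisfies AS.1–AS.3.

Run the method on $f$, answering each evaluation by rounding the exact derivatives. By Lemma 4.2(iii), this takes time polynomial in $n$ and the size of $A$. Each evaluation of $f$ requires one query to $F$. By Lemma 4.2(ii), with probability at least $\frac23-\frac16=\frac12$ the output $(y,z)$ satisfies both (2.1), for some $\Delta\in(0,1]$, and $\|\nabla F(z/\sigma)\|\ge c_0$. Assume that this happens.

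Consider steps in the variable $z$ alone. Lemma 2.1 applies to $\sigma^{p+1}F(\cdot/\sigma)$ with $\Gamma=c_0\sigma^p$ and $\lambda=c_0\sigma/\kappa_F$. It gives $\frac13\Gamma\min(\Delta,\lambda)\le\Lambda\epsilon\Delta^3$. By (4.11), there is a constant $c_1$ such that

$$\Delta\ge\min\left(\frac{c_0\sigma}{\kappa_F},\sqrt{\frac{c_0\sigma^p}{3\Lambda\epsilon}}\right)\ge c_1\frac{\epsilon}{K^2}. \tag{4.14}$$

Now consider steps in the variable $y=(u,v,w)$ alone. By (2.1) and (4.12),

$$\phi_{h,3}^\Delta(y)\le\Lambda\epsilon\Delta^3\le2^{-22}a\Delta^3 .$$

Lemma 4.1(ii), (4.12) and (4.14) then yield

$$\frac{\operatorname{val}_A(u,v,w)}{\|A\|}=\frac{\operatorname{val}_B(u,v,w)}{a}\ge\frac1{30}\sqrt{\frac\Delta a}\ge\frac1{30K}\sqrt{\frac{c_1}{2^{23}\Lambda}}.$$

The integer $j$ in (4.12) is not known in advance. However, $\|A\|$ lies between the largest absolute entry of $A$ and $n^{3/2}$ times that entry, which leaves $O(\log n)$ candidates. We try each candidate twice, abort any run that exceeds the method's time bound or $2^\ell$ evaluations, and keep the best triple. This succeeds with probability at least $3/4$.

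Finally, for a tensor of size $n\times n\times n$ with $n$ large, split the indices into five groups of size at most $n_1$. By the triangle inequality, one of the 125 resulting blocks has at least $1/125$ of the norm of the tensor. We apply the procedure to every nonzero block, padded with zeros, and keep the best triple after restricting its vectors to the indices of that block. The finitely many remaining dimensions are handled by searching fixed rational nets. $\square$

## 5 The evaluation complexity of polynomial methods

Theorems 3.4 and 4.3 combine into the announced characterization.

**Theorem 5.1** Let $p\ge3$ and let $K$ be moderate. For unconstrained problems satisfying AS.1–AS.3, the following are equivalent.

(a) An $O(K(n))$-approximation exists.

(b) Some polynomial method uses $O((K(n)^4\epsilon^{-3})^{(p+1)/p})$ evaluations, uniformly in $n$ and $\epsilon$.

(c) For some fixed $\epsilon\le\epsilon_0$, some polynomial method uses $O(K(n)^{4(p+1)/p})$ evaluations.

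**Proof.** Theorem 3.4 shows that (a) implies (b), and (c) is a special case of (b). If (c) holds, Theorem 4.3 applies with a fixed integer multiple of $K$ and gives (a). $\square$

Any algorithm or hardness result for tensor norms now has a counterpart in evaluation complexity.

**Corollary 5.2** Some deterministic polynomial method uses $O((n^2\epsilon^{-3})^{(p+1)/p})$ evaluations. For $p=3$ this is $O(n^{8/3}\epsilon^{-4})$.

**Proof.** A deterministic $O(\sqrt n)$-approximation is well known [16]. Indeed, by the Cauchy–Schwarz inequality, one of the $n$ matrix slices of $A$ has norm at least $\|A\|/\sqrt n$. Vectors attaining half the norm of a rational matrix can be found in deterministic polynomial time. Apply Theorem 3.4 with $K=2\lceil\sqrt n\,\rceil$. $\square$

The $O(\sqrt{n/\log n})$-approximation of So [19] improves this bound by a power of $\log n$.

For lower bounds we use two standard hypotheses.

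**PC (planted clique).** For every $\xi\in(0,\frac12)$, no randomized polynomial-time algorithm distinguishes the random graph $G(n,\frac12)$ from the same graph with a clique planted on $\lceil n^{1/2-\xi}\rceil$ random vertices, with success probability at least $2/3$ in both cases for all large $n$.

**rETH (randomized exponential time hypothesis).** No bounded-error randomized algorithm decides 3-SAT instances of length $N$ in time $2^{o(N)}$.

**Corollary 5.3**

(i) Assume PC. Let $\zeta>0$, and let $1/\epsilon(n)$ be moderate with $\epsilon(n)\le\epsilon_0$; a fixed accuracy is allowed. Then no polynomial method uses only

$$O\Big(\big(n^{1-\zeta}\epsilon(n)^{-3}\big)^{(p+1)/p}\Big)$$

evaluations on input $(n,\epsilon(n))$.

(ii) Assume rETH and fix $\epsilon\le\epsilon_0$. Then no polynomial method uses a number of evaluations that is bounded independently of $n$.

**Proof.** For (i), we may take $\zeta\in(0,1)$ rational. By Theorem 4.3, such a method would give an $O(n^{(1-\zeta)/4})$-approximation. That this contradicts PC is due to Frieze and Kannan [14] and Brubaker and Vempala [7]; we recall the argument.

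Given a graph, let $E_{ij}=1$ on edges and $E_{ij}=-1$ on non-edges. Let $A_{ijk}=E_{ij}E_{jk}E_{ik}$ for distinct indices, and $A_{ijk}=0$ otherwise. For $G(n,\frac12)$, we have $\|A\|=O(\sqrt n\log^4n)$ with probability at least $1-1/n$ [7, Theorem 9]. If the graph has a clique of size $k$, its indicator vector shows that

$$\|A\|\ge k(k-1)(k-2)\,k^{-3/2}.$$

For $k=\lceil n^{1/2-\zeta/12}\rceil$, the approximation therefore finds a triple whose value is at least of order $n^{1/2+\zeta/8}$. This distinguishes the two cases.

For (ii), Theorem 5.1 would give an $O(1)$-approximation. For a square matrix $Y$ with rows $y_i$, and with $e_i$ the coordinate vectors,

$$\Big\|\sum_ie_i\otimes y_i\otimes y_i\Big\|=\max_{\|d\|=1}\|Yd\|_4^2 .$$

We could thus approximate the $2\to4$ norm of a matrix within a fixed factor in randomized polynomial time. The reduction of Barak et al. [5, Theorems 2.5 and 9.4] turns any polynomial-time approximation of this norm within a fixed factor into a $2^{o(N)}$-time algorithm for 3-SAT. This contradicts rETH. $\square$

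## 6 Discussion

We have shown that, for unconstrained third-order criticality, restricting a method to polynomial time multiplies its evaluation complexity by $K^{4(p+1)/p}$, where $K$ is the achievable approximation factor for tensors of order three. The exponent has the same explanation in both halves of the proof. An approximation factor $K$ corresponds to a radius $\Delta$ of order $\epsilon/K^2$. At that radius, (2.1) may require a gradient of order $\epsilon\Delta^2\approx\epsilon^3/K^4$. Reaching such a gradient costs of order $(K^4\epsilon^{-3})^{(p+1)/p}$ evaluations.

Under either PC or rETH, the dimension-free third-order bounds of [10, 12] therefore cannot be attained by any polynomial-time implementation, or by any other polynomial method. Some hardness assumption is needed for this conclusion. If $\mathrm P=\mathrm{NP}$, then a 2-approximation exists and Theorem 3.4 is dimension-free.

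The proof of Theorem 4.3 uses only the case $j=3$ of (2.1). The lower bounds thus also apply when each order has its own radius, as in [12], when criticality of order $q>3$ is sought, and to any class of convexly-constrained problems that includes the unconstrained ones. We make no claim for the weaker measure of [11], or for high-order methods that seek only first-order points, such as [8].

Our upper bound is limited to unconstrained problems with known Lipschitz constants, and its numerical constants have not been optimized. For $p=3$ and under PC, the best exponent of $n$ lies between $4/3$ and $8/3$, and we do not determine it. By Theorem 5.1, doing so is equivalent to locating the best approximation exponent for tensors of order three between $1/4$ and $1/2$; see [20] for a recent account of that question.

## References

[1] A. A. Ahmadi and G. Hall. On approximate computation of critical points. arXiv:2601.21917, 2026.

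[2] A. A. Ahmadi and J. Zhang. Complexity aspects of local minima and related notions. *Advances in Mathematics*, 397, 2022.

[3] A. Anandkumar and R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. arXiv:1602.05908, 2016.

[4] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 7:36–44, 1938.

[5] B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *Proceedings of STOC*, 2012. Full version: arXiv:1205.4484.

[6] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *Proceedings of COLT*, 2013.

[7] S. C. Brubaker and S. S. Vempala. Random tensors and planted cliques. arXiv:0905.2381, 2009.

[8] Y. Cai, W. Zhu, C. Cartis, and G. Zardini. A globally convergent third-order Newton method via unified semidefinite programming subproblems. arXiv:2603.09682, 2026.

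[9] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[10] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Second-order optimality and beyond: characterization and evaluation complexity in nonconvex convexly-constrained optimization. Preprint, Rutherford Appleton Laboratory, 2016. Revised version in *Foundations of Computational Mathematics*, 18:1073–1107, 2018.

[11] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. *SIAM Journal on Optimization*, 30(1):513–541, 2020.

[12] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions. arXiv:2001.10802, 2020.

[13] N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. *Proceedings of ICML*, 2023.

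[14] A. Frieze and R. Kannan. A new approach to the planted clique problem. *Proceedings of FSTTCS*, 2008.

[15] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] S. He, Z. Li, and S. Zhang. Approximation algorithms for homogeneous polynomial optimization with quadratic constraints. *Mathematical Programming*, 125:353–383, 2010.

[17] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5:379–416, 1989.

[18] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *Proceedings of FOCS*, 2016.

[19] A. M.-C. So. Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems. *Mathematical Programming*, 129:357–382, 2011.

[20] R. Tang, Y. Han, and A. R. Zhang. From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966, 2026.

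[21] X. Zhu, J. Han, and B. Jiang. An adaptive high order method for finding third-order critical points of nonconvex optimization. arXiv:2008.04191, 2020.
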